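# On the Limits of Global Convergence of a Trust Region and Affine Scaling Method for Nonlinear $l_1$ Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The trust region and affine scaling method TRASM of Y. Li minimizes $f(x)+\|c(x)\|_1$. It seeks dual feasibility by releasing one function $c_j$ from the scaling: the closest to zero among the nearly active functions with a violated multiplier. Its convergence theory assumes full rank and strict complementarity. We determine what these assumptions cost. Without strict complementarity, the method can converge quadratically, from an open set, to a nonoptimal point of a strongly convex problem. Moreover, *every* deterministic implementation with exact Hessians converges to a non-Kuhn-Tucker point on some problem with Lipschitz gradients. It also needs $\Omega(\sigma^{-2})$ iterations to reach a fixed accuracy on some smooth problem with strict complementarity margin $\sigma$. However the released function is chosen, such an implementation needs $\Omega((\nu\delta)^{-2})$ iterations in the worst case to reach a small accuracy $\delta$, where $\nu$ is the singular value bound in the full rank assumption. With safeguards on the radius and the correction step, both bounds are attained, the second by releasing the largest violation. We also characterize the memoryless release rules for which first-order convergence holds without strict complementarity.

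**Key Words.** trust region, affine scaling, exact penalty, nonlinear $l_1$ problem, strict complementarity, jamming, worst-case complexity

## 1. Introduction

In [6, 7], Li proposes and analyzes a trust region and affine scaling method, TRASM, for the problem

$$\min_{x\in\Re^n}\ \Upsilon(x)\stackrel{\rm def}{=}f(x)+\|c(x)\|_1,\qquad f:\Re^n\to\Re,\quad c:\Re^n\to\Re^m. \tag{1.1}$$

The method is a framework: it allows any step that passes three acceptance conditions, (AC.1), (AC.2) and (AC.3). Under a full rank assumption, the first gives complementarity at every limit point [7, Theorem 3.6]. Adding the second makes every limit point a Kuhn-Tucker point, provided that all limit points are strictly complementary [7, Theorem 3.8]. The third adds second-order conditions at some limit point [7, Theorem 3.14]. No iteration bound is given.

We measure accuracy by

$$\chi(x)\stackrel{\rm def}{=}-\min_{\|s\|\le1}\phi(s),\qquad \phi(s)\stackrel{\rm def}{=}\nabla f^Ts+\|c+J^Ts\|_1-\|c\|_1,$$

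where $J=[\nabla c_1,\dots,\nabla c_m]$. The function $\chi$ is continuous and vanishes exactly at Kuhn-Tucker points. Cartis, Gould and Toint [4] show that methods which minimize a nonsmooth model reach $\chi<\delta$ in $O(\delta^{-2})$ evaluations, with no rank or complementarity assumption. For Lipschitz gradients and unrestricted dimension, this order is optimal even when $m=0$ [2]. One may therefore hope that a finer analysis of TRASM, or a better choice of its steps, would remove the assumptions in [7].

The purpose of this paper is to show how far that is possible.

Firstly, TRASM with exact Newton steps converges to a wrong point on a strongly convex problem in two variables, although the solution itself is strictly complementary (Theorem 3.1).

Secondly, no deterministic choice of steps based on exact Hessians restores global convergence for problems with Lipschitz gradients. Every such choice also needs $\Omega(\sigma^{-2})$ iterations on smooth problems with strict complementarity margin $\sigma$. Even with a different release rule, it needs $\Omega((\nu\delta)^{-2})$ iterations for small $\delta$, where $\nu$ quantifies the full rank assumption (Theorem 3.4).

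Thirdly, these two orders are exact under the safeguards (AS.2) below (Theorem 3.6). Finally, we identify the memoryless release rules that make strict complementarity unnecessary for first-order convergence (Theorem 3.7).

The lower bounds come from an interaction particular to TRASM. If the released function offers little decrease beyond its breakpoint, then (AC.3) forbids the step to cross *any* breakpoint. Thus the condition designed for second-order optimality obstructs first-order optimality.

Convergence to nonoptimal points is known for gradient methods with constraints [12], for long-step affine scaling on a degenerate linear program [8], and for a nonsmooth trust region method based on the Cauchy point [1]. Closest in spirit is the example of Wächter and Biegler [11], which defeats a class of interior point methods. We are not aware of an earlier counterexample or iteration bound for TRASM. We borrow the resisting oracle from [10], the interpolation of prescribed iterates from [3], and the standard trust region arguments from [4, 9]. Releasing the largest violation is the classical choice in Rosen's gradient projection method, whose convergence is proved in [5].

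Throughout, $\|\cdot\|$ is the 2-norm, $e=[1;\dots;1]$ and $\mathrm{sgn}(0)=1$. The functions $f$ and $c$ are at least continuously differentiable, and $\mathcal L=\{x:\Upsilon(x)\le\Upsilon(x_0)\}$ is compact. We write $a\lesssim b$ for $a=O(b)$, and $a\asymp b$ if $a\lesssim b\lesssim a$. The iteration index is omitted when only one iteration is considered.

## 2. Review of the Method TRASM

We follow the description in [7].

**Affine Scaling Matrices.** Let $G=\nabla f+J\,\mathrm{sgn}(c)$ and $D=\mathrm{diag}(|c|^{1/2})$. The full rank assumption is

**(AS.1)** $J^TJ+D^2$ is positive definite on $\mathcal L$.

For a diagonal scaling $M$, the least squares multiplier and the projected gradient are

$$\lambda(M)=-(J^TJ+M^2)^{-1}J^TG,\qquad g(M)=-G-J\lambda(M),\qquad \bar g(M)=[g(M);M\lambda(M)].$$

They satisfy

$$J^Tg=M^2\lambda,\qquad -G^Tg=\|\bar g\|^2=\min_z\ \big(\|G+Jz\|^2+\|Mz\|^2\big). \tag{2.1}$$

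With $\lambda=\lambda(D)$, define

$$y=\lambda+\mathrm{sgn}(c),\qquad v_j=\max(|y_j|-1,0),\qquad \mathcal V=\{j:|c_j|<\varepsilon v_j\}.$$

A positive *violation* $v_j$ equals $|\lambda_j|$ if $\lambda_j\mathrm{sgn}(c_j)>0$, and $|\lambda_j|-2$ otherwise. Complementarity means $\bar g(D)=0$, and a Kuhn-Tucker point also has $v=0$. Strict complementarity means $|c_j|+\big||y_j|-1\big|>0$ for all $j$.

A *release rule* selects at most one index $\imath$. The matrix $\mathcal D$ is $D$ with its $\imath$-th diagonal entry replaced by one. If no index is selected, we put $\mathcal D=D$ and $v_\imath=0$. The rule in [7], which we call the *closest rule*, minimizes $|c_j|$ over $\mathcal V$. The *greedy rule* maximizes $v_j$ over all $j$ whenever $v\ne0$.

**The Trust Region Subproblem.** Each iteration uses a scaling $M\in\{D,\mathcal D\}$, the matrix $C=\mathrm{diag}(|\lambda(M)|)$, and an approximation $B$ to the *exact Hessian* $\nabla^2f+\sum_j(\mathrm{sgn}(c_j)+\lambda_j(M))\nabla^2c_j$. Let $\bar p(M)$, with first block $p(M)$, solve

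$$\min\ q(s,w)\stackrel{\rm def}{=}G^Ts+\tfrac12s^TBs+\tfrac12w^TCw\quad\text{subject to}\quad J^Ts=Mw,\ \ \|[s;w]\|\le\Delta. \tag{2.2}$$

Let $\Psi(s,w)=\phi(s)+\frac12s^TBs+\frac12w^TCw$ and $\mathcal F=\{s:\mathrm{diag}(c)(c+J^Ts)\ge0\}$. We have

$$\phi(s)=G^Ts+2\sum_j\max\big(0,\,-|c_j|-\mathrm{sgn}(c_j)\nabla c_j^Ts\big). \tag{2.3}$$

Hence $\Psi\ge q$, with equality for $s\in\mathcal F$ if no $c_j$ vanishes.

**Explicit Conditions for Optimality.** The breakpoints of a direction $\bar s=[s;w]$ are the positive numbers of the form $-c_j/\nabla c_j^Ts$. For $i=1,2$, let $\Psi^{(i)}[\bar s]$ be the minimum of $\Psi(\tau\bar s)$ over those $\tau\ge0$ with $\|\tau\bar s\|\le\Delta$ that do not exceed the $i$-th smallest breakpoint, if it exists. These are $\Psi^*$ and $\Psi^\star$ in [7].

The model $\Gamma(s)$ is either $\phi(s)$ or $\phi(s)+\frac12s^TBs$. A step must have $\|s\|\le\beta_s\Delta$ and $J^Ts=Mw$ for some $w$. With $\beta_{cs},\beta_{df},\beta_{2nd},\beta_q\in(0,1)$, the acceptance conditions are:

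**(AC.1)** $\Gamma(s)<\beta_{cs}\Psi^{(1)}[\bar g(D)]$;

**(AC.2)** $\Gamma(s)<\beta_{df}\Psi^{(2)}[\bar g(\mathcal D)]$;

**(AC.3)** $\Gamma(s)<\beta_{2nd}\Psi^{(1)}[\bar p(M)]$. Furthermore, if

$$\Psi^{(1)}[\bar p(M)]\le\beta_q\Psi^{(2)}[\bar g(M)], \tag{2.4}$$

then $B$ is exact, $\Gamma(s)=\phi(s)+\frac12s^TBs$, and $s\in\mathcal F$.

We use $\Psi^{(2)}$ where Lemmas 3.7 and 3.12 of [7] use it. Since $\Psi^{(2)}\le\Psi^{(1)}\le0$, our examples and lower bounds remain valid if $\Psi^{(1)}$ is used throughout.

> For $k=0,1,\dots$
>
> 1. Choose $M_k$, $\Gamma_k$ and $s_k$.
> 2. Let $u_k$ be $s_k$ or the corrected step $s_k+J_k(J_k^TJ_k+M_k^2)^{-1}\vartheta$, where $\vartheta_j=-\frac12s_k^T\nabla^2c_j(x_k)s_k$.
> 3. Let $\rho_k=(\Upsilon(x_k+u_k)-\Upsilon(x_k))/\Gamma_k(s_k)$. If $\rho_k>\zeta$, the iteration is successful and $x_{k+1}=x_k+u_k$. Otherwise $x_{k+1}=x_k$.
> 4. Choose $\Delta_{k+1}/\Delta_k$ in $(0,\gamma_1]$ if $\rho_k\le\zeta$, in $[\gamma_1,1]$ if $\zeta<\rho_k<\eta$, and in $[1,\gamma_2]$ if $\rho_k\ge\eta$.

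FIG. 1. *TRASM, with $0<\zeta<\eta<1$ and $0<\gamma_1<1<\gamma_2$.*

The *parameters* are $\varepsilon,\zeta,\eta,\gamma_1,\gamma_2,\Delta_0$ and the five constants $\beta$. They are arbitrary but fixed. In all our examples $c$ is affine near each iterate considered, so that $u_k=s_k$.

**Implementations and Problem Classes.** An *implementation* is any deterministic procedure for making the choices in FIG. 1 that takes $B_k$ exact and satisfies (AC.1)–(AC.3) whenever this is possible. It may use unlimited computation, and the values and derivatives of all orders of $f$ and $c$ at the iterates and trial points seen so far.

For $0<\nu\le1$, a problem with its starting point belongs to $\mathcal P(L,\nu)$ if:

- $m\le L$ and $\Upsilon(x_0)-\min\Upsilon\le L$;
- on each unit ball centered in $\mathcal L$, the norms of $c,\nabla f,J$ and the Lipschitz constants of $\nabla f,J$ are at most $L$;
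- $J^TJ+D^2\succeq\nu^2I$ on $\mathcal L$.

The *margin* of a problem is

$$\inf_{x\in\mathcal L}\ \min_j\ \Big(\|\bar g(D)\|+|c_j|+\big||y_j|-1\big|\Big).$$

If the margin is positive, every complementary point of $\mathcal L$ is strictly complementary, as the theory in [7] requires.

## 3. Limits of the Global Convergence Properties

The main results are Theorems 3.1, 3.4, 3.6 and 3.7. We begin with a convex example, extend its mechanism to all implementations, and then prove the matching positive results.

**A Strongly Convex Example.** Let $x=[\xi_1;\xi_2]$, $c(x)=x$ and

$$\Upsilon(x)=\|x\|_1+\xi_1+2\xi_2+\tfrac12x^TQx,\qquad Q=\begin{bmatrix}2&1\\1&9\end{bmatrix}. \tag{3.1}$$

This is an exact penalty function for minimizing $\xi_2+\frac12x^TQx$ subject to $x\le0$. Assumption (AS.1) holds everywhere. The only Kuhn-Tucker point is $[0;-1/9]$, and it is strictly complementary because $y_1=-8/9$ there. Let

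$$W=\{x:\ 0<\xi_1<\tfrac14\min(\varepsilon,\beta_{cs})\,\xi_2,\ \ \xi_2<\bar\xi\}.$$

**THEOREM 3.1.** *Apply TRASM to (3.1) with the closest rule, $B=Q$ and $\Gamma(s)=\phi(s)+\frac12s^TQs$. Assume that $\bar\xi>0$ is sufficiently small and $x_0\in W$. Then*

1. *The choices $M_k=D_k$, $s_k=p_k(D_k)$ satisfy (AC.1)–(AC.3) at every iteration, and $\{x_k\}$ converges Q-quadratically to the nonoptimal point $0$.*
2. *More generally, $x_k\to0$ whenever every step satisfies (AC.1) and is either $\tau p_k(D_k)$ with $0<\tau\le1$, or a nonnegative combination of $g_k(\mathcal D_k)$ and $p_k(\mathcal D_k)$.*

*Proof.* Here $\Gamma(s)=\Upsilon(x+s)-\Upsilon(x)$, so $\rho_k=1$ and $\Delta_k\ge\Delta_0$. For $x\in W$ we have $G=[2;3]+Qx$. The multiplier $\lambda=\lambda(D)$ has $\lambda_j=-G_j/(1+\xi_j)$, that is,

$$|\lambda_1|=2+\frac{\xi_2}{1+\xi_1},\qquad|\lambda_2|=3+\frac{\xi_1+6\xi_2}{1+\xi_2}.$$

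Thus $1\in\mathcal V$ and $\imath=1$. For small $\bar\xi$ we have $2\le G_j\le4$, and $C\preceq4I$ for either scaling. Moreover $g(D)/4\in\mathcal F$, $\|g(D)\|=O(\xi_2)$ and $9\xi_2\le\|\bar g(D)\|^2=O(\xi_2)$. Taking $\tau=1/4$ gives

$$\Psi^{(1)}[\bar g(D)]\le-\tfrac18\|\bar g(D)\|^2+O(\xi_2^2)\le-\xi_2. \tag{3.2}$$

We first exclude the directions produced by $\mathcal D$. The convex cone $\mathcal K=\{s:|s_2|\le-4\xi_2s_1\}$ contains $g(\mathcal D)=[-G_1/2;\xi_2\lambda_2]$. If $\mu\ge0$ is the multiplier of the norm constraint in (2.2), then

$$\begin{bmatrix}\alpha_1&1\\1&\alpha_2\end{bmatrix}p(\mathcal D)=-G,\qquad\alpha_1=2+\frac{G_1}2+2\mu,\quad\alpha_2=9+\mu+\frac{|\lambda_2|+\mu}{\xi_2}.$$

Hence $p(\mathcal D)$ is a negative multiple of $[\alpha_2G_1-G_2;\ \alpha_1G_2-G_1]$. The first entry is at least $2(3+\mu)/\xi_2$ and the second lies in $[0,8(3+\mu)]$, so $p(\mathcal D)\in\mathcal K$. For $s\in\mathcal K$, the inequalities $|\xi_1+s_1|+s_1\ge-\xi_1$ and $Q\succeq I$ give

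$$\Gamma(s)\ge-2\xi_1-O(\xi_2)\|s\|+\tfrac12\|s\|^2\ge-2\xi_1-O(\xi_2^2)\ge-\beta_{cs}\xi_2. \tag{3.3}$$

By (3.2), no step in $\mathcal K$ satisfies (AC.1).

Next, let $p$ solve (2.2) for $M=D$ without the norm constraint. Then

$$\big(Q+\mathrm{diag}(|\lambda_j|/\xi_j)\big)(x+p)=|\lambda|-[2;3].$$

Write $x+p=[z_1\xi_1;z_2\xi_2]$. The resulting system for $z$ has the matrix $\mathrm{diag}(2,3)+O(\xi_2)$. Therefore

$$z_1=\tfrac12\xi_2+O(\xi_2^2),\qquad z_2=\tfrac13\xi_1+2\xi_2+O(\xi_2^2),$$

and $0<z_1<z_2<3\xi_2$. Since $\|[p;D^{-1}p]\|^2=O(\xi_2)$, the norm constraint is inactive and $p=p(D)$. Also $x+\tau p\in W$ for $0<\tau\le1$. Thus the iterates in the second statement stay in $W$. By (3.2), each step reduces $\Upsilon$ by at least $\beta_{cs}\xi_2$, so they converge to $0$.

Finally, $\|x+p\|\le3\|x\|^2$ and $\Gamma(p)=-(1-O(\xi_2))\Upsilon(x)$. All three values $\Psi^{(i)}$ that bound $\Gamma$ in (AC.1)–(AC.3) are at least $-\Upsilon(x)$. For (AC.2) this follows from (3.3), and for the others from $\Upsilon\ge0$ on the nonnegative orthant. Since $p\in\mathcal F$, the first statement follows. □

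**Lower Bounds for Every Implementation.** We now describe a configuration in which the acceptance conditions leave almost no freedom. Let $n=3$, $m=2$, $0<\nu\le1$ and

$$A=\frac1{\sqrt2}\begin{bmatrix}1&1\\\nu&-\nu\end{bmatrix},\qquad S=(A^TA)^{-1}=\begin{bmatrix}\alpha&1-\alpha\\1-\alpha&\alpha\end{bmatrix},\qquad\alpha=\frac{1+\nu^{-2}}2.$$

Let $\theta>0$ be small and $0<h\le\theta\nu$. We call an iterate *blocked at level $h$* if $\Delta\ge\Delta_0$,

$$c=\theta h^2[1;2],\qquad J=[A;0],\qquad G=[A\kappa;-h],\qquad B=I,\qquad 2e\le\kappa\le4e,$$

and the released index, if there is one, satisfies

$$\nu(\kappa_\imath-2)\le2\theta h. \tag{3.4}$$

Until the end of the proof of Theorem 3.4, implied constants depend only on the parameters. In particular, they do not depend on $\theta$, $\nu$ or $h$. Note that $c_j=O(\theta^3\nu^2)$.

We represent a step $s$ by $r=J^Ts$ and its last component $d$. Then

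$$G^Ts=\kappa^Tr-hd,\qquad\|s\|^2=r^TSr+d^2=\frac{(r_1+r_2)^2}2+\frac{(r_1-r_2)^2}{2\nu^2}+d^2. \tag{3.5}$$

**LEMMA 3.2.** *Assume that $\theta$ is sufficiently small. At a blocked iterate, (2.4) holds for both $M=D$ and $M=\mathcal D$.*

*Proof.* On the subspace $w=M^{-1}r$, the vector $\bar g(M)$ minimizes $G^Ts+\frac12\|[s;w]\|^2$. The vector $\bar p(M)$ minimizes $q+\frac\mu2\|[s;w]\|^2$ for some $\mu\ge0$, with $\|\bar p\|=\Delta$ if $\mu>0$. By (3.5), both satisfy

$$(S+E)r=-\frac{\kappa}{1+\mu},\qquad d=\frac h{1+\mu}. \tag{3.6}$$

For $\bar g$ we take $\mu=0$ and $E=M^{-2}$, and then $r=M^2\lambda(M)$. For $\bar p$ we take $E=(C+\mu I)M^{-2}/(1+\mu)$.

Assume first that $M=D$. Then $(I+SD^2)\lambda(D)=-\kappa$ and $\|SD^2\|=O(\theta^3)$, so $\lambda(D)=-\kappa+O(\theta)$. Without the norm constraint, the solution of (2.2) has $r=-D^2z$, where $(SD^2+C)z=\kappa$. Hence $z=e+O(\theta)$. This solution has norm $O(h)<\Delta_0$, so it is $\bar p(D)$, and

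$$q(\bar p(D))=\tfrac12G^Tp(D)=-(\tfrac12+O(\theta))h^2. \tag{3.7}$$

Furthermore, $\tau p\in\mathcal F$ for some $\tau\le1$ with $\tau=1-O(\theta)$. Convexity of $q$ and the inequality $q\le\Psi$ give

$$\Psi^{(1)}[\bar p]\le\tau q(\bar p)\le\tau\Psi^{(2)}[\bar g],$$

which implies (2.4).

Now assume that $M=\mathcal D\ne D$, and let $j$ be the index other than $\imath$. Suppose that

$$0\le E_{\imath\imath}\lesssim1,\qquad E_{jj}\asymp1/c_j. \tag{3.8}$$

Since $1\le\alpha\asymp\nu^{-2}$ and $\alpha\lesssim E_{jj}$, we have

$$\det(S+E)=(\alpha+E_{\imath\imath})(\alpha+E_{jj})-(\alpha-1)^2\asymp\alpha E_{jj}.$$

The adjugate of $S+E$ has nonnegative entries. Cramer's rule in (3.6) therefore yields

$$-(1+\mu)r_\imath\asymp\nu^2,\qquad-(1+\mu)r_j\asymp c_j. \tag{3.9}$$

Condition (3.8) holds for $\bar g$. Hence $|\lambda_\imath(\mathcal D)|\asymp\nu^2$ and $|\lambda_j(\mathcal D)|\asymp1$. It follows that (3.8) and (3.9) hold for $\bar p$ too.

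Consider $\bar p$. By (3.5) and (3.9), $\|\bar p\|\lesssim1/(1+\mu)$. Since $\Delta\ge\Delta_0$, this implies $\mu=O(1)$. The first breakpoint is thus $\tau=c_\imath/|r_\imath|=O(\theta^3)$. Optimality in (2.2) gives $\bar p^T\mathrm{diag}(B,C)\bar p\le-G^Tp$. Every term of $G^Tp=\kappa^Tr-hd$ is negative, so $G^Tp\le2r_\imath$. Hence

$$\Psi^{(1)}[\bar p]\le\tau(1-\tau/2)G^Tp\le-(2-\tau)c_\imath. \tag{3.10}$$

Consider $\bar g$. For every $\tau\ge0$, (2.3) gives

$$\phi(\tau g)\ge-2c_\imath-\tau\big[(\kappa_\imath-2)|r_\imath|+\kappa_j|r_j|+h^2\big].$$

The bracket is $O(\theta\nu h)$, by (3.4), (3.9) and $h\le\theta\nu$. Also $\|g\|^2\gtrsim\nu^2$, by (3.5) and (3.9). Minimizing $\phi(\tau g)+\frac12\tau^2\|g\|^2$ over $\tau$ shows that, for any $C\succeq0$,

$$\Psi^{(2)}[\bar g(\mathcal D)]\ge-2c_\imath-O(\theta^2h^2)=-(2+O(\theta))c_\imath. \tag{3.11}$$

Since $\beta_q<1$, (3.10) and (3.11) imply (2.4). □

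**LEMMA 3.3.** *There is a constant $\beta>0$ such that the following holds for sufficiently small $\theta$. At an iterate blocked at level $h$, conditions (AC.1)–(AC.3) can be satisfied, and every step that satisfies them has*

$$\beta h\le d\le2h,\qquad\|c+J^Ts\|\le h^2,\qquad-h^2\le\Gamma(s)<0.$$

*Proof.* By Lemma 3.2, (AC.3) forces $s\in\mathcal F$ and $\Gamma(s)=G^Ts+\frac12\|s\|^2$. For $s\in\mathcal F$ we have $c+r\ge0$. Since $\kappa^Tc\le12\theta h^2$,

$$\Gamma(s)\ge2\|c+r\|_1-12\theta h^2-hd+\tfrac12d^2\ge-(\tfrac12+12\theta)h^2. \tag{3.12}$$

By (3.7), (3.11) and (3.12), the three values $\Psi^{(i)}$ that bound $\Gamma$ are at least $-(\frac12+O(\theta))h^2$ when $M=D$. Hence $s=[0;0;h]$, for which $\Gamma(s)=-h^2/2$, is acceptable.

Both $\lambda(D)$ and $\lambda(\mathcal D)$ are $O(1)$, and $h\le\|\bar g(D)\|\lesssim h$. For a small constant $\tau$, (2.1) therefore gives $\tau g(D)\in\mathcal F$ and $\Psi(\tau\bar g(D))\le-\tau h^2/2$. Thus (AC.1) implies $\Gamma(s)\le-2\beta h^2$ with $\beta=\beta_{cs}\tau/4$. If $12\theta\le\min(\beta,\frac12)$, then (3.12) gives $\Gamma(s)\ge-h^2$ and

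$$2\|c+r\|_1-hd+\tfrac12d^2\le-\beta h^2.$$

The bounds on $d$ and $c+r$ follow. □

Every acceptable step thus advances the third variable by an amount of order $h$, while changing the linearized $c$ by only $O(h^2)$. Bounded curvature between the iterates is enough to undo that change.

**THEOREM 3.4.** *There exist $\theta>0$ and $L$, depending only on the parameters, such that the following hold for every implementation, with $n=3$ and $m=2$.*

1. *Assume the closest rule and $0<\sigma\le\theta^2$. There is a $C^\infty$ problem in $\mathcal P(L,1)$, with margin at least $\sigma$, on which $\chi(x_k)\ge1$ for all $k\le\theta^2\sigma^{-2}$.*
2. *Assume the closest rule. There is a problem in $\mathcal P(L,1)$, which is $C^\infty$ outside a plane containing no iterate, on which $\{x_k\}$ converges to a point $x^*$ with $\chi(x^*)\ge1$.*
3. *Allow any deterministic release rule, even one with memory. Assume $0<\nu\le1$ and $0<\delta\le\theta^2$. There is a $C^\infty$ problem in $\mathcal P(L,\nu)$, with positive margin, on which $\chi(x_k)\ge\delta$ for all $k\le\theta^2(\nu\delta)^{-2}$.*

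*Proof.* Fix $\theta<\min(\varepsilon/2,1/4)$ small enough for Lemma 3.3. We treat the three statements together, using the following data.

| Statement | $\nu$ | $h_k$ | $a^k$ | $N$ |
|---|---|---|---|---|
| 1 | $1$ | $\sigma/\theta$ | $[\sigma;1]$ | $\lceil h_0^{-2}\rceil$ |
| 2 | $1$ | $\theta2^{-k}$ | $[h_k^2;1]$ | $\infty$ |
| 3 | $\nu$ | $\nu\delta/\theta$ | $[\delta;\delta]$ | $\lceil h_0^{-2}\rceil$ |

In each case $h_k\le\theta\nu$ and $\sum_{k<N}h_k^2\le2$. Write $x=[\xi;t]$ with $\xi\in\Re^2$. The problem will have the form

$$c(x)=A^T\xi+b(t),\qquad f(x)=F(t)+(e+a(t))^Tc(x)+\tfrac12\|c(x)\|^2+R(x).$$

*The iterates.* Let $x_0=0$. Once $x_k=[\xi^k;t_k]$ is known, we require $T=(a,b,F)$ to agree near $t_k$ with $T_k=(a^k,b^k,F_k)$, where

$$b^k=\theta h_k^2[1;2]-A^T\xi^k,\qquad F_k(t)=-\sum_{i<k}h_i^2-h_k(t-t_k)+\tfrac12(t-t_k)^2.$$

We also require $R$ to agree near $x_k$ with $R_k=\frac12(\xi-\xi^k)^T(I-AA^T)(\xi-\xi^k)$. This fixes all the information that the implementation receives at $x_k$.

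Assume inductively that $\Delta_k\ge\Delta_0$. The data at $x_k$ have the blocked form with $h=h_k$ and $\kappa=2e+a^k+c(x_k)$. In the third case, (3.4) holds for both indices. In the first two cases $S=I$, and

$$v_1=\frac{a^k_1-c_1}{1+c_1}\ge\frac{h_k^2}2.$$

Thus $1\in\mathcal V$, the closest rule selects $\imath=1$, and (3.4) again holds.

So $x_k$ is blocked, and the chosen step $s_k$ obeys Lemma 3.3. Put $x_{k+1}=x_k+s_k$. The positive vectors $a^k$ and $c(x_k)$ do not increase with $k$. Therefore

$$\Upsilon(x_k)-\Upsilon(x_{k+1})\ge h_k^2\ge-\Gamma_k(s_k).$$

Hence $\rho_k\ge1$, the step is accepted, and $\Delta_{k+1}\ge\Delta_k$. This completes the induction.

*The functions.* Let $\psi:\Re\to[0,1]$ be a $C^\infty$ function that equals $0$ on $(-\infty,1/3]$ and $1$ on $[2/3,\infty)$. On $[t_k,t_{k+1}]$, define

$$T=T_k+\psi\Big(\frac{t-t_k}{t_{k+1}-t_k}\Big)(T_{k+1}-T_k). \tag{3.13}$$

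Lemma 3.3 gives $t_{k+1}-t_k\asymp h_k$ and

$$b^{k+1}-b^k=c(x_{k+1})-\big(c(x_k)+J_k^Ts_k\big)=O(h_k^2).$$

On this interval, $T_{k+1}-T_k$ is consequently affine, with values $O(h_k^2)$ and slope $O(h_k)$. Hence $T'=O(h_k)$ and $T''=O(1)$. Summing over the intervals gives $T=O(1)$.

Put $T=T_0$ for $t\le0$. If $N$ is finite, put $T=T_N$ for $t\ge t_N$. If $N=\infty$, then $t_k$ increases to a finite limit $t_N$, at which $T$ has a limit $T^*$ and $T'$ tends to zero. In that case put $T=T^*+(0,0,\frac12(t-t_N)^2)$ for $t\ge t_N$. Then $T'$ is Lipschitz continuous, and $T$ is $C^\infty$ except possibly at $t_N$ in the second case.

If $\nu=1$, take $R=0$. Otherwise, multiply each $R_k$, $k\le N$, by a rescaled smooth cutoff around $x_k$, and let $R$ be the sum. For a small enough cutoff radius, the supports are disjoint, $0\le R\le1$ and $\|\nabla R\|\le\nu\delta/2$. Moreover $\nabla^2R=O(1)$, independently of that radius.

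*The problem class.* We have $\Upsilon(x_0)=O(1)$ and $\Upsilon\ge F+\frac12\|c\|^2-O(\|c\|)$. The function $F$ is $O(1)$ on $[0,t_N]$ and grows quadratically outside it. Hence $\mathcal L$ is compact and $\Upsilon(x_0)-\min\Upsilon=O(1)$. Within distance one of $\mathcal L$, we have $c=O(1)$, and $t$ is within $O(1)$ of $[0,t_N]$. The required derivative bounds follow. Finally, $J=[A;b'(t)^T]$ gives $J^TJ\succeq A^TA\succeq\nu^2I$.

The first two components of $-g(D)=\nabla f+Jy$ are $A(e+a+c+y)+\nabla_\xi R$. In the first case this gives $|y_j|-1\ge\sigma-|c_j|-\|g(D)\|$, so the margin is at least $\sigma$. In the third case it gives $|y_j|-1\ge\delta/2-|c_j|-\|g(D)\|/\nu$, so the margin is at least $\nu\delta/2$.

*The accuracy.* At $x_k$, a step with $d=0$ and $r\le0$ has $\phi(s)\le(a^k)^Tr$. Take $r=[0;-1]$ in the first two cases and $r=-e/\sqrt2$ in the third. By (3.5), these steps have norm one. Hence $\chi(x_k)\ge1$ and $\chi(x_k)\ge\delta$, respectively, for all the iterates constructed. In the second case, $t_k$ and $\xi^k=A^{-T}(c(x_k)-b^k)$ converge, and $\chi(x^*)\ge1$ by continuity. □

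**Matching Upper Bounds.** The following lemma replaces Lemma 3.7 of [7], which is asymptotic and assumes strict complementarity, by an estimate that holds at every point. Define

$$K=(J^TJ+D^2)^{-1},\quad\omega=K_{\imath\imath}^{-1/2},\quad\pi=\max(\|\bar g(D)\|,\omega v_\imath),\quad H=1+\|\lambda(D)\|+\|\lambda(\mathcal D)\|,$$

with $\omega=1$ if no index is released.

**LEMMA 3.5.** *Assume that $m,\|c\|,\|J\|\le L$, that $J^TJ+D^2\succeq\nu^2I$ with $0<\nu\le1$, and that $\|B\|\le\Lambda H$ with $\Lambda\ge1$. Then, for any release rule and with constants depending only on $L$, $\Lambda$ and the parameters,*

1. *$\chi\lesssim\|\bar g(D)\|+\|v\|$;*
2. *$\nu\le\omega\lesssim1$ and $H\lesssim(1+\|v\|)\,\omega/\nu$;*
3. *(AC.1) and (AC.2) imply $-\Gamma(s)\gtrsim\pi\min(\Delta,\pi/H)$.*

*Proof.* Write $\lambda,g,\bar g$ for the quantities belonging to $D$, and $\lambda',g',\bar g'$ for those belonging to $\mathcal D$.

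1\. Let $\hat y$ be the projection of $y$ onto $[-1,1]^m$. Then $|\mathrm{sgn}(c_j)-\hat y_j|\le|\lambda_j|$, so for every real $r_j$,

$$|c_j+r_j|-|c_j|\ge\hat y_jr_j-|c_j||\lambda_j|. \tag{3.14}$$

Summing over $j$ gives

$$\chi\le\|\nabla f+J\hat y\|+\sum_j|c_j||\lambda_j|\le\|g\|+\|J\|\|v\|+\|c\|_1^{1/2}\|D\lambda\|.$$

2\. We may assume that an index is released. The bounds on $\omega$ follow from $\nu^2I\preceq K^{-1}\preceq(L^2+L)I$. Let $b=1-|c_\imath|$, and let $e_\imath$ be the $\imath$-th unit vector. Since $\mathcal D^2=D^2+be_\imath e_\imath^T$, the normal equations and (2.1) give

$$\lambda'=\lambda-b\lambda'_\imath Ke_\imath,\qquad\lambda'_\imath=\frac{\lambda_\imath}{1+bK_{\imath\imath}},\qquad\|\bar g'\|^2=\|\bar g\|^2+b\lambda_\imath\lambda'_\imath. \tag{3.15}$$

Now $K_{\imath\imath}=(Ke_\imath)^TK^{-1}(Ke_\imath)$ is at least $|c_\imath|K_{\imath\imath}^2$ and at least $\nu^2\|Ke_\imath\|^2$. Hence $1+bK_{\imath\imath}\ge K_{\imath\imath}$ and $\|\lambda'-\lambda\|\le|b||\lambda_\imath|\,\omega/\nu$. The bound on $H$ follows from $|\lambda_j|\le2+v_j$.

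3\. By (2.1), $\bar g$ has no breakpoint in $(0,1/H]$, and $\phi(\tau g)=-\tau\|\bar g\|^2$ on this interval. Also $\|\mathrm{diag}(B,C)\|\le\Lambda H$. A step of length $\min(\Delta,\|\bar g\|/(\Lambda H))$ gives

$$-\Psi^{(1)}[\bar g]\gtrsim\|\bar g\|\min(\Delta,\|\bar g\|/H). \tag{3.16}$$

This suffices if $v_\imath=0$. It also suffices if $|c_\imath|>1$, since then $\|\bar g\|\ge|\lambda_\imath|\ge v_\imath$.

Assume therefore that $v_\imath>0$ and $0\le b\le1$. From (3.15) and $\|\bar g\|^2\ge|c_\imath|\lambda_\imath^2\ge|c_\imath|\lambda_\imath\lambda'_\imath$, we obtain

$$\|\bar g'\|^2\ge\lambda_\imath\lambda'_\imath\ge\frac{\lambda_\imath^2}{1+K_{\imath\imath}}\gtrsim\omega^2\lambda_\imath^2. \tag{3.17}$$

Along $\bar g'$, only the index $\imath$ can have a breakpoint in $(0,1/H]$ or contribute to the sum in (2.3) on that interval. If $\lambda_\imath\mathrm{sgn}(c_\imath)>0$, its contribution is zero and $v_\imath=|\lambda_\imath|$. Otherwise $v_\imath=|\lambda_\imath|-2$, and by (3.17) its contribution is at most $2\tau|\lambda'_\imath|\le2\tau\|\bar g'\|^2/|\lambda_\imath|$. In both cases,

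$$\phi(\tau g')\le-\ell\,\|\tau\bar g'\|\quad(0\le\tau\le1/H),\qquad\ell\stackrel{\rm def}{=}\frac{v_\imath}{|\lambda_\imath|}\|\bar g'\|.$$

Here $\omega v_\imath\lesssim\ell\le\|\bar g'\|$. A step of length $\min(\Delta,\ell/(\Lambda H))$ gives $-\Psi^{(2)}[\bar g']\gtrsim\ell\min(\Delta,\ell/H)$. Together with (3.16), this proves the claim. □

FIG. 1 permits arbitrarily severe reductions of the radius, so an iteration bound needs safeguards. We assume that, for some $\Lambda\ge1$,

**(AS.2)** $\|B_k\|\le\Lambda(1+\|\lambda_k(M_k)\|)$, $\ \|u_k-s_k\|\le\Lambda\|s_k\|^2$, and $\ \Delta_{k+1}\ge\Delta_k/\Lambda$.

On $\mathcal P(L,\nu)$, the exact Hessian satisfies the first inequality with $\Lambda$ depending only on $L$. The corrected step satisfies the second with $\Lambda$ depending on $L$ and $\nu$. To keep $\Lambda$ independent of $\nu$, one skips any correction that is too long.

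**THEOREM 3.6.** *Assume that the problem is in $\mathcal P(L,\nu)$ and that (AC.1), (AC.2) and (AS.2) hold at every iteration. For $0<\delta\le1$, let $N$ be the first index with $\chi(x_N)<\delta$. Then*

1. *With the closest rule and margin at least $\sigma>0$, we have $N=O(\sigma^{-2}+\delta^{-3})$. The constant depends only on $\nu$, $L$, $\Lambda$ and the parameters.*
2. *With the greedy rule and no assumption on the margin, we have $N=O((\nu\delta)^{-2})$. The constant depends only on $L$, $\Lambda$ and the parameters.*

*Proof.* Suppose that $\pi/H\gtrsim\epsilon$ at all iterations $k<N$, where $0<\epsilon\le1$. We first show that $N=O(\epsilon^{-2})$.

When $\Delta$ is below a small constant, the Lipschitz bounds and (AS.2) give

$$|\Upsilon(x+u)-\Upsilon(x)-\Gamma(s)|\lesssim H\Delta^2.$$

If $\Delta$ is below a small multiple of $\epsilon$, Lemma 3.5 then gives $|\rho-1|\lesssim H\Delta/\pi$, and so $\rho\ge\eta$. Hence $\Delta_k\gtrsim\epsilon$ for $k\le N$. Each successful iteration therefore reduces $\Upsilon$ by at least a constant times $\epsilon^2$, and there are $O(\epsilon^{-2})$ of them. After $N_s$ successful and $N_u$ unsuccessful iterations, the radius is at most $\Delta_0\gamma_2^{N_s}\gamma_1^{N_u}$. Thus $N_u=O(\epsilon^{-2})$ as well.

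For the first statement, $\nu$ is fixed, so $H\asymp\omega\asymp1$. If $\mathcal V\ne\emptyset$, the definition of the margin gives $\sigma\le\|\bar g(D)\|+(1+\varepsilon)v_\imath\lesssim\pi$. For $j\notin\mathcal V$ we have

$$\varepsilon v_j^3\le|c_j|\lambda_j(D)^2\le\|D\lambda(D)\|^2. \tag{3.18}$$

If $\mathcal V=\emptyset$, Lemma 3.5 therefore gives $\delta\lesssim\pi+\pi^{2/3}$. Thus we may take $\epsilon=\min(\sigma,\delta^{3/2})$.

For the second statement, $\|v\|\lesssim v_\imath$. Let $z=\max(\|\bar g(D)\|,v_\imath)$. Lemma 3.5 gives $z\gtrsim\delta$, $\pi\gtrsim\omega z$ and $H\lesssim(1+z)\omega/\nu$. Hence $\pi/H\gtrsim\nu z/(1+z)\gtrsim\nu\delta$, and we may take $\epsilon=\nu\delta$. □

Take $L$ as in Theorem 3.4, and consider any implementation that satisfies the assumptions of Theorem 3.6 with a fixed $\Lambda$. With the closest rule, its worst-case cost of reaching $\chi<1$ on $\mathcal P(L,1)$ with margin at least $\sigma$ is $\Theta(\sigma^{-2})$ as $\sigma\to0$. With the greedy rule, its worst-case cost of reaching $\chi<\delta$ on $\mathcal P(L,\nu)$ is $\Theta((\nu\delta)^{-2})$ for $\delta\le\theta^2$. No other release rule has a better order.

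**Release Rules That Need No Strict Complementarity.** Fix $m$. A release rule is *memoryless* if it is a function of the pair $(c,\lambda)$, where $\lambda=\lambda(D)$. This pair also determines $D$, $y$ and $v$. We call such a rule *faithful* if, along every bounded sequence of pairs,

$$D\lambda\to0\ \text{ and }\ v_\imath\to0\quad\text{imply}\quad v\to0.$$

The greedy rule is faithful. By (3.18), so is the rule that maximizes $v_j$ over $\mathcal V$. The iterates in Theorem 3.1 show that the closest rule is not faithful for $m=2$.

**THEOREM 3.7.** *Consider a memoryless release rule.*

1. *Assume that the rule is faithful, (AS.1) holds, $\{B_k\}$ is bounded and $\|u_k-s_k\|=O(\|s_k\|^2)$. If (AC.1) and (AC.2) hold at every iteration, then every limit point of $\{x_k\}$ is a Kuhn-Tucker point.*
2. *Assume that the rule is not faithful. Then there is a $C^\infty$ problem satisfying (AS.1), with compact level sets, on which some run converges to a non-Kuhn-Tucker point. This run has exact Hessians $B_k=I$ and $u_k=s_k$, and it satisfies (AC.1)–(AC.3).*

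*Proof.* 1. By compactness, Lemma 3.5 applies with $H\asymp\omega\asymp1$. Let $x^*$ be a limit point with $\chi(x^*)>0$. Then $\pi$ is bounded away from zero on $\mathcal L\cap U$ for some ball $U$ centered at $x^*$. Otherwise, faithfulness and the first part of Lemma 3.5 would give $\chi(x^*)=0$.

By the third part of that lemma, the radii of the successful iterations starting in $U$ have a finite sum. So do the lengths of their steps. Since $x^*$ is a limit point, the iterates eventually remain in $U$. Unsuccessful iterations shrink the radius, so $\Delta_k\to0$. Uniform continuity of $\nabla f$ and $J$ makes the model error $o(\Delta_k)$, whereas $-\Gamma_k(s_k)\gtrsim\Delta_k$. Thus $\rho_k\to1$, and $\Delta_k$ is eventually nondecreasing. This is a contradiction.

2\. Take a sequence $(c^k,\lambda^k)$ that violates faithfulness. By passing to a subsequence, we may assume that $\mathrm{sgn}(c^k)$ is constant, that $(c^k,y^k)\to(c^*,y^*)$ with $\|y^*\|_\infty>1$, and that

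$$\|c^k-c^*\|+\|y^k-y^*\|+\|D_k\lambda^k\|+v^k_\imath\le2^{-k^2}.$$

Choose $\tau\in(0,1)$ with $1-\tau^2>\max(\beta_{cs},\beta_{df},\beta_{2nd})$. Put $t_k=\tau^k$ and $a^k=-y^k-D_k^2\lambda^k$.

Interpolate as in (3.13) to obtain bounded functions $a(t)$ and $b(t)$ that equal $a^k$ and $c^k$ near $t_k$. Let them equal $-y^*$ and $c^*$ for $t\le0$, and be constant for $t\ge t_0$. Their $i$-th derivatives on $[t_{k+1},t_k]$ are $O(2^{-k^2}\tau^{-ik})$ for each $i\ge1$, so they are $C^\infty$. For $x=[\xi;t]\in\Re^{m+1}$, define

$$c(x)=\xi+b(t),\qquad f(x)=a(t)^T\xi+\tfrac12\|x\|^2.$$

The level sets are compact and (AS.1) holds. At $x_k=[0;t_k]$ we have $c=c^k$, $J=[I;0]$, $B=I$ and $\lambda(D)=\lambda^k$. Take $M_k=D_k$ and $s_k=x_{k+1}-x_k\in\mathcal F_k$. With the quadratic term included in the model, $\Gamma_k(s_k)=-\frac12(1-\tau^2)t_k^2$ and $\rho_k\to1$.

The function $\Psi$ is a sum over coordinates, which we bound separately.

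- The last coordinate contributes at least $-t_k^2/2$.
- An unreleased coordinate has $G_j=-(1+|c_j|)\lambda_j$ and step component $|c_j|^{1/2}w_j$. Minimizing over $w_j$ shows that it contributes at least $-\frac12(1+|c_j|)^2|c_j||\lambda_j|$.
- By (3.14), a released coordinate contributes at least $-|c_\imath||\lambda_\imath|-\frac12(v_\imath+|c_\imath||\lambda_\imath|)^2$.

Hence all three values $\Psi^{(i)}$ that bound $\Gamma_k$ are at least $-(\frac12+o(1))t_k^2$. Starting from a sufficiently large index, we obtain a run in which (AC.1)–(AC.3) hold, every iteration is successful and the radius never decreases. Its limit is $0$. There $\nabla_\xi f=-y^*$, so $\chi(0)\ge\|y^*\|_\infty-1>0$. □

## 4. Conclusion

Strict complementarity cannot be removed from Theorem 3.8 of [7], and it is not enough to assume it at Kuhn-Tucker points. Among memoryless release rules, it can be removed exactly for the faithful ones. The dependence on the full rank constant is more persistent. For deterministic implementations with exact Hessians that obey (AC.3) and release one function at a time, it costs a factor $\nu^{-2}$ over the bound in [4]. The safeguarded greedy rule attains this order.

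The scope of Theorem 3.4 should be kept in mind. Its problems are nonconvex and depend on the implementation, and their Hessians are uniformly bounded but not uniformly Lipschitz. The problem in its second statement is not claimed to be twice continuously differentiable at the limit. Theorem 3.1 uses quadratic data, but it covers only the steps listed there. We have not treated randomized implementations, nor determined whether the term $\delta^{-3}$ in Theorem 3.6 is sharp.
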